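# Total Surveillance Time of a Team of Differential Drive Robots against a Faster Omnidirectional Agent: An Infinite Sequence of Critical Speed Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping a moving target within sensing range is a basic job for a robot team. We study $N$ Differential Drive Robots (DDRs) with circular detection regions and an Omnidirectional Agent (OA) that is $\rho>1$ times faster, in a plane without obstacles. The team maximizes the total time, not necessarily uninterrupted, during which the OA is detected. The team chooses its initial poses and is informed of the OA's position throughout the game. Collisions are ignored.

We determine the order of the value as $N\to\infty$ for every speed ratio outside an explicit discrete set. Let $\rho_0=1$, $\rho_1=3$ and $\rho_{k+1}^2=\rho_k^2(\rho_k^2+3)/(\rho_k^2-1)$ for $k\ge1$. If $\rho_k<\rho<\rho_{k+1}$, the value is $\Theta(N/(\log N)^k)$. Thus the OA gains exactly one logarithm at each of infinitely many critical speed ratios. We also show that, for every speed ratio, $T(\log T)^{O(1)}$ robots can detect the OA during any fixed fraction $q<1$ of a long mission of duration $T$.

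## 1. Introduction

A robot with a bounded sensor cannot watch a faster agent for long. Saavedra and Ruiz [1] computed motion strategies for one DDR in this situation, and they proposed cooperation among several DDRs as future work. A team has an option that a single robot lacks: its members can wait ahead of the evader and take over from one another. This work asks how much surveillance time such a team can guarantee.

If the OA runs along a straight line, each robot detects it for a bounded time, so $N$ robots obtain at most $O(N)$. Stationary sensors that cover a disc obtain order $\sqrt N$. To approach the first bound, a typical robot must travel far and then meet the OA with fixed precision, although the OA is faster and can turn at any moment.

We show that the team can do this up to logarithmic factors, however fast the OA is, and we find the exact number of logarithms for all noncritical speed ratios. The results concern the total detection time under full information. They are asymptotic in $N$, and the constants are not optimized.

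### 1.1. Previous work

The surveillance-evasion game of degree goes back to Lewin and Breakwell [2]. The game between a DDR and an OA was studied in [3] for a slower OA and in [1] for a faster one. Braun et al. [4] obtained partial solutions for two agile pursuers and a faster evader with a bounded turning rate. Rubio and Ruiz [5] found the exact value for two omnidirectional pursuers and a faster omnidirectional evader. These games have at most two pursuers and end at the first loss of detection. Our game has any number of pursuers and continues after a loss.

Total observation time is a standard objective in cooperative robotics [6]. Weintraub et al. [7] maximize it for one slow observer and a faster target with a fixed course. The interception cone used below appears in their work, bounded by what they call the decision line.

The closest work on large teams is the spy game, in which slow guards must always stay near a faster spy on a graph. On the $n\times n$ grid, $\Omega(n^{1+\beta})$ guards are needed for some $\beta>0$ [8]. Fractional guards, which resemble our randomized scouts, are studied in [9]. These results concern uninterrupted surveillance in a bounded arena.

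Several of our tools are classical. That a Lipschitz curve is nearly straight at most scales is the principle behind the work of Dorronsoro [10] and Jones [11]. Drucker [12] uses a related principle to predict adversarial sequences. Lemma 1(a) is a form of the rising sun lemma, or Pliss lemma [13]. The OA's path is built from Lévy walks [14], and the team is derandomized by the usual sampling argument.

### 1.2. Main contributions

For the game defined in Section 2, our contributions are the following:

1. We find the value up to constant factors for every noncritical speed ratio, and we give all critical ratios by an explicit recursion.
2. We prove that a deterministic team strategy attains this order using only periodic samples of the OA's position.
3. We construct a randomized open-loop motion of the OA that attains it against every team strategy.
4. We show that any fixed fraction $q<1$ of a mission can be covered by a nearly linear number of robots.

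## 2. Problem definition

Each of $N$ DDRs has a pose $(x_r,y_r,\theta_r)$ governed by
$$
\dot x_r=\frac{u_1+u_2}{2}\cos\theta_r,\qquad \dot y_r=\frac{u_1+u_2}{2}\sin\theta_r,\qquad \dot\theta_r=\frac{u_2-u_1}{2b}.
$$
Here $2b$ is the distance between the wheels, and time is scaled so that the wheel velocities satisfy $|u_1|,|u_2|\le1$. We write $Y_i(t)$ for the center of robot $i$. The OA starts at the origin and follows any $\rho$-Lipschitz path $X$, where $\rho>1$ is the ratio of maximum speeds. With detection radius $r_d>0$, the payoff is the Lebesgue measure
$$
\mathcal J=\bigl|\{t\ge0:\ \min_i|Y_i(t)-X(t)|\le r_d\}\bigr|.
$$

A *team strategy* consists of initial poses and a measurable rule that assigns trajectories to every path $X$. The rule is nonanticipative: the trajectories up to time $t$ depend only on $X$ up to time $t$. In particular, the team knows where the OA is even when it is out of range. The players do not obstruct each other. The *value* is
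$$
S(N)=\sup_{\text{team strategies}}\ \inf_X\ \mathcal J.
$$

Logarithms have base 2. The positive constants $c$ and $C$ may change from line to line. They may depend on fixed parameters, but not on $N$, the duration of the game, or the path.

## 3. Overview of the solution

Define $F(r)=\infty$ for $0\le r\le1$, and
$$
F(r)=\sqrt{r^2+\frac{4r^2}{r^2-1}}\qquad(r>1).
$$
Since $F(r)^2=5+(r^2-1)+4/(r^2-1)$, the function $F$ has minimum $3$ at $r=\sqrt3$ and increases afterwards. Put $\rho_0=1$, $\rho_1=3$, and $\rho_{k+1}=F(\rho_k)$ for $k\ge1$. Then $\rho_k\sim2\sqrt k$.

**Theorem 1.** *Fix $\rho>1$, $b$, $r_d$ and an integer $k\ge0$. For all sufficiently large $N$:*

*(a) if $\rho<\rho_{k+1}$, then $S(N)\ge cN/(\log N)^k$;*

*(b) if $\rho>\rho_k$, then $S(N)\le CN/(\log N)^k$.*

The first regimes are as follows.

| Speed ratio | Order of $S(N)$ |
|---|---|
| $1<\rho<3$ | $N$ |
| $3<\rho<3.674\ldots$ | $N/\log N$ |
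| $3.674\ldots<\rho<4.221\ldots$ | $N/(\log N)^2$ |
| $4.221\ldots<\rho<4.696\ldots$ | $N/(\log N)^3$ |

At a critical ratio $\rho=\rho_k$, our two bounds differ by a factor $\log N$.

**Theorem 2.** *Fix $\rho>1$, $b$, $r_d$ and $q\in(0,1)$. Let $N_q(T)$ be the least number of DDRs that guarantee detection time at least $qT$ within $[0,T]$. For large $T$,*
$$
N_q(T)\le C\,T(\log T)^{C_0\rho^2/(1-q)},
$$
*where $C_0$ is an absolute constant. If $\rho>\rho_k$, then $N_q(T)\ge c\,T(\log T)^k$.*

Informally, $F$ arises as follows. An OA moving straight at speed $r$ can be intercepted only from a cone of half-angle $\arcsin(1/r)$ ahead of it. Suppose it adds a lateral velocity $\pm h$, with signs that average out. The new cone misses the old one exactly when $h>2r/\sqrt{r^2-1}$, that is, when the new speed exceeds $F(r)$. In that case a robot must guess the time scale of the maneuver in advance, among about $\log N$ scales. The OA can repeat this at much finer scales while it has speed to spare. Most of the work lies in proving that no other maneuver does better.

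## 4. Motion strategies

Sections 4.1–4.5 construct the team's strategy. Sections 4.6 and 4.7 construct that of the OA.

### 4.1. Chord velocities

For $\tau>0$, let
$$
z_t(\tau)=\frac{X(t)-X(t-\tau)}{\tau}.
$$
Then $|z_t(\tau)|\le\rho$ and $|\partial_\tau z_t(\tau)|\le2\rho/\tau$. The *chord speed* of $X$ on $[t-\tau,t]$ is $|z_t(\tau)|$.

**Lemma 1.** *Let $X$ be $\rho$-Lipschitz on $[0,T]$, extended by constants on both sides.*

*(a) Let $|e|=1$, $\delta>0$ and $|r-2\delta|\le\rho$. If $(X(T)-X(0))\cdot e\ge(r-\delta)T$, then the times $t\in[0,T]$ satisfying*
$$
z_t(\tau)\cdot e\ge r-2\delta\quad\text{for all }0<\tau\le t \tag{1}
$$
*form a set of measure at least $\delta T/(2\rho)$.*

*(b) For each $\kappa\ge1$,*
$$
\int_{\mathbb R}\sum_{j\in\mathbb Z}|z_t(\kappa2^j)-z_t(2^j)|^2\,dt\le C(\kappa)\rho^2T.
$$
*For $\kappa=2$ and integer $T$, the same bound holds for the sum over integers $t$ and $j\ge0$.*

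*Proof.* (a) The function $X(t)\cdot e-(r-2\delta)t$ is $2\rho$-Lipschitz, and so is its running maximum. That maximum grows by at least $\delta T$, and it is locally constant wherever (1) fails.

(b) The map $\dot X\mapsto z_\cdot(\tau)$ has Fourier multiplier $m(\tau\xi)$, where $m(\xi)=(1-e^{-i\xi})/(i\xi)$. We have
$$
|m(\kappa\xi)-m(\xi)|\le C(\kappa)\min(|\xi|,|\xi|^{-1}).
$$
Sum the squares over dyadic dilations and apply Plancherel's theorem. On $\mathbb Z$, the average of $\ell$ consecutive increments has a multiplier $m_\ell$ with $|m_\ell(\xi)-1|\le\ell|\xi|$ and $|m_\ell(\xi)|\le\pi/(\ell|\xi|)$ for $|\xi|\le\pi$, so the same argument applies. ∎

### 4.2. Scouts

We first consider one randomized omnidirectional pursuer with unit speed and unit range. It plays against a fixed $\rho$-Lipschitz path.

A *cell* is a pair $Q=([a,a+\ell],y)$. Its length $\ell$ is a power of two, possibly less than one, and its center is $y\in\mathbb R^2$. The cell *fits* $X$ if $|X(a)-y|\le\ell$.

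A *scout* for $Q$ draws a random seed independently of $X$ and performs a nonanticipative 1-Lipschitz motion $Y$ on $[a,a+\ell]$. Its starting point depends only on the seed. It also marks one time $D$ of this interval. A *plan* $\Pi$ assigns a scout to every cell. Its *success measure* is
$$
\mu_X(\Pi,Q)(B)=\Pr\bigl(D\in B,\ |Y(D)-X(D)|\le1\bigr).
$$

A path that $Q$ fits stays in the disc of radius $(\rho+1)\ell$ about $y$. Projecting $Y$ onto this disc increases neither its speed nor its distance to such a path. We therefore always assume that the scout starts in this disc.

The *resting scout* stays at $y$ and marks a uniformly random time. If $\ell\le1/(\rho+1)$ and $Q$ fits $X$, its success measure has density $1/\ell$.

**Definition.** For $j\ge0$, property $P(j,r)$ holds if there are a plan $\Pi$ and $c>0$ with the following guarantee. Whenever a cell $Q$ of length $\ell$ fits $X$, and $X$ has chord speed at least $r$ on its interval, there is a Borel subset $G$ of that interval with
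$$
|G|\ge c\ell,\qquad \mu_X(\Pi,Q)\ge\frac{c}{\ell\,\log^j(2+\ell)}\,\mathrm{Leb}|_G.
$$
Property $P(-1,r)$ means that $r>\rho$.

Property $P(j,r)$ is vacuously true for $r>\rho$, and it persists when $j$ or $r$ increases.

Finally, let $\gamma\le1/2$ be a power of two. A *$\gamma$-cell* is a cell with $a\in\gamma\ell\mathbb Z$ and $y\in\ell\mathbb Z^2$. Given $X$, we let $Q(t,\ell)$ be a fitting $\gamma$-cell of length $\ell$ whose right endpoint is the least multiple of $\gamma\ell$ that is at least $t$.

### 4.3. The relay maneuver

A relay carries a scout from a long cell to a much shorter one. The probability of reaching the shorter cell is proportional to its length, so crossing many scales costs only a constant factor.

**Lemma 2.** *Fix $\theta\ge1$ and $\eta\in(0,1/3]$. There are $L\ge\theta$ and $\varepsilon_1>0$, depending only on $\rho,\theta,\eta$, and for each $\gamma$ a constant $c>0$, with the following property. Given $|v|\le\rho$, $\lambda>0$ and a plan $\Pi$, one can construct a plan $\mathcal R_\lambda\Pi$ as follows.*

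*Suppose a $\gamma$-cell $Q$ with interval $[a,a+T]$ fits $X$, that $T\ge4\lambda/\gamma$ and $t\in[a+\gamma T,a+T]$, and that*
$$
|z_t(\tau)-\theta v|\le(1-\eta)(1+\theta)\qquad\text{for }\lambda/\theta\le\tau\le t-a. \tag{2}
$$
*Then there is a power of two $\ell\in[\lambda/L,(t-a)/2]$, independent of $\Pi$, such that the interval of $Q(t,\ell)$ lies in that of $Q$ and*
$$
\mu_X(\mathcal R_\lambda\Pi,Q)\ge c\,\frac{\ell}{T}\,\mu_X(\Pi,Q(t,\ell)). \tag{3}
$$
*If $\ell>\lambda$, then in addition:*

*(i) inequality (3) holds for $\mathcal R_{\lambda'}\Pi$ whenever $0<\lambda'\le\lambda$;*

*(ii) $|z_t(\tau)-v|\ge\varepsilon_1$ for some $\tau\in[\ell,L\ell]$.*

*Proof.* Translate so that $Q=([0,T],0)$. This preserves the grids of all shorter $\gamma$-cells. Put $\varepsilon=\eta/(10\theta\rho)$.

*Step 1: the maneuver.* The scout makes three independent uniform choices:

- a point $x_0$ from an $(\varepsilon\gamma T/4)$-net of the disc $|x|\le T$, of cardinality bounded in terms of $\varepsilon\gamma$;
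- a nominal time $t'\in[0,\theta T]$;
- a vector $w$ in the disc $|w|\le1-4\varepsilon$.

Let $E(s)=X(s)-x_0-sv$ for $s\ge0$, and $E(s)=0$ for $s<0$. For $s\ge0$ define the nondecreasing function
$$
H(s)=\max\Bigl\{s+\lambda,\ \sup_{u\le u'\le s}\bigl(u+|E(u')-E(u)|/\varepsilon\bigr)\Bigr\}.
$$
Thus
$$
|E(u')-E(u)|\le\varepsilon\,(H(s)-u)\qquad(u\le u'\le s). \tag{4}
$$
For $0\le s'\le s$, let $\omega(s',s)$ be the diameter of $E([s',s])$. Splitting $[u,u']$ at $s'$ gives
$$
H(s)\le\max\bigl\{s+\lambda,\ \max(s,H(s'))+\omega(s',s)/\varepsilon\bigr\}. \tag{5}
$$
In particular, $H$ is continuous.

The scout is *released* at the first time $s\ge0$ with $H(s)\ge t'$. Up to that time it follows
$$
Y(s)=x_0+t'v+(t'-s)w+\bar E(s),\qquad \bar E(s)=\frac1{t'-s}\int_{2s-t'}^sE(u)\,du.
$$
The point $Y(0)$ does not depend on $X$. Before release, (4) shows that $E$ has diameter at most $2\varepsilon(t'-s)$ on the averaging window. Hence
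$$
|\bar E'(s)|=\frac{|\bar E(s)+E(s)-2E(2s-t')|}{t'-s}\le4\varepsilon,
$$
and the scout's speed is at most one.

On release at time $s$, the scout forms a menu of $\gamma$-cells. It contains those with length at least $(t'-s)/L$, interval in $[s,s+L(t'-s)]\cap[0,T]$, and center within $L(t'-s)$ of $Y(s)$. The size of the menu is bounded in terms of $L$ and $\gamma$.

The scout picks one cell uniformly and draws a fresh seed for the scout that $\Pi$ assigns to it. It travels to that scout's starting point, waits, and then copies its motion and mark. If this is impossible, it stops and marks an arbitrary time. This defines $\mathcal R_\lambda\Pi$.

*Step 2: a reference time.* Fix a net point $x_0$ within $\varepsilon\gamma T/4$ of $X(0)$, and condition on its being chosen. Then $H(0)\le t/4$. The continuous ratio
$$
\vartheta(s)=\frac{H(s)-s}{t-s}
$$
starts at most $1/4$ and tends to infinity as $s\uparrow t$. Let $s_1$ be the first time it equals $1-1/(2\rho)$, and put $\tau_1=t-s_1$. Then
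$$
t-H(s)\ge\frac{t-s}{2\rho}\qquad(0\le s\le s_1), \tag{6}
$$
with equality at $s_1$.

If $|z_t(\tau_1)-v|\le1/2$, set $s_*=s_1$. In this case $|z_t(\tau_1)-\vartheta(s_1)v|\le1$ and $1+\vartheta(s_1)\ge3/2$.

Otherwise, let $s_*>s_1$ be the first time that $\vartheta=\theta$. By (4),
$$
|E(s_*)-E(s_1)|\le\varepsilon\theta\tau_1\le\tau_1/4,
$$
whereas $|E(t)-E(s_1)|>\tau_1/2$. Since $E$ is $2\rho$-Lipschitz on $[0,T]$, we get $t-s_*\ge\tau_1/(8\rho)$. Moreover, $\theta(t-s_*)\ge\lambda$, so (2) applies at $\tau=t-s_*$.

Write $\tau_*=t-s_*$, $\vartheta_*=\vartheta(s_*)$ and
$$
w_*=\frac{z_t(\tau_*)-\vartheta_*v}{1+\vartheta_*}.
$$
In both cases,
$$
\tfrac12<\vartheta_*\le\theta,\qquad \max\Bigl(\frac\lambda\theta,\frac{\tau_1}{8\rho}\Bigr)\le\tau_*\le\tau_1,\qquad |w_*|\le1-\eta.
$$

*Step 3: arrival.* With probability at least $c\tau_*/T$, we have $|w-w_*|\le\varepsilon$ and $H(s_*)-\varepsilon\tau_*\le t'\le H(s_*)$. Assume this. Then $t'\ge s_*+\tau_*/4$, and release occurs at a time $s\le s_*$. If $s\le s_1$, then (6) gives $t-s\le2\rho(t-t')\le2\rho\tau_1$. Hence, in every case,
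$$
\tau_*\le t-s\le16\rho^2\tau_*,\qquad \tau_*/4\le t'-s\le(\theta+16\rho^2)\tau_*. \tag{7}
$$

Using $z_t(\tau_*)=\vartheta_*(v+w_*)+w_*$, we obtain
$$
\begin{aligned}
Y(s)-X(t)={}&(s_*-s)w-\tau_*w_*+\bigl[\bar E(s)-E(s_*)\bigr]\\
&+\bigl[(t'-s_*)(v+w)-\vartheta_*\tau_*(v+w_*)\bigr].
\end{aligned}
$$
By (4), the first bracket has norm at most $2\varepsilon(H(s_*)-s)\le2\varepsilon(s_*-s)+2\varepsilon\theta\tau_*$. The second has norm at most $\varepsilon(\rho+1+\theta)\tau_*$. Therefore
$$
|Y(s)-X(t)|\le t-s-\eta\tau_*/2. \tag{8}
$$

Let $\ell$ be the power of two in $(\eta\tau_*/(20\rho),\ \eta\tau_*/(10\rho)]$. The interval of $Q(t,\ell)$ begins no earlier than $t-\ell$. It ends by $T$, because $T$ is a multiple of $\gamma\ell$. Every scout for this cell starts within $(2\rho+2)\ell$ of $X(t)$. Since $(2\rho+3)\ell\le\eta\tau_*/2$, (8) shows that this starting point is reached in time.

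By (7) and (8), $Q(t,\ell)$ is on the menu if $L$ is large in terms of $\rho,\theta,\eta$. This proves (3) and the bounds on $\ell$.

*Step 4: the case $\ell>\lambda$.* Now $\tau_*>2\lambda$, so $\lambda/(t-s)<1/2$ for $s\le s_*$. Decreasing $\lambda$ therefore changes none of $s_1$, $s_*$ and $H(s_*)$. Step 3 applies unchanged, which proves (i).

For (ii), put $s'=\max(0,t-2\tau_1)$. We have $H(s_1)-s_1\ge\tau_1/2>\lambda$. Also $H(s_1)-H(s')\ge\tau_1/(4\rho)$. This follows from (6) if $s'>0$, and from $H(0)\le t/4$ and $H(s_1)\ge t/2$ if $s'=0$.

By (5), $\omega(s',s_1)\ge\varepsilon\tau_1/(4\rho)$. So some $u\in[s',s_1]$ satisfies $|E(t)-E(u)|\ge\varepsilon\tau_1/(8\rho)$. As $\tau_1\le t-u\le2\tau_1$, this gives (ii) with $\varepsilon_1=\varepsilon/(16\rho)$ and $L$ large enough. ∎

### 4.4. Combining relays

**Lemma 3.** *Let $j\ge0$ and $0\le r\le\rho$. Suppose that $P(j,r')$ holds for every $r'>r$, and that $P(j-1,R)$ holds for some $0\le R<F(r)$. Then $P(j,r'')$ holds for some $r''<r$.*

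*Proof.* *Step 1: parameters.* Choose $R'\in(R,F(r))$. We have
$$
\sup_{\theta\ge1}\bigl[(1+\theta)^2+\theta(2-\theta)r^2\bigr]=F(r)^2.
$$
Indeed, for $r>1$ the maximum is at $\theta=(r^2+1)/(r^2-1)$, and for $r\le1$ the expression is unbounded. Fix $\theta$ at which it exceeds $R'^2$.

For a unit vector $e$ and $v=re$, the conditions $|z|\le R'$ and $z\cdot e\ge r-2\delta$ give
$$
|z-\theta v|^2\le R'^2-\theta(2-\theta)r^2+4\theta r\delta.
$$
So we can fix $\eta\in(0,1/3]$ such that, for all small $\delta$,
$$
|z|\le R',\quad z\cdot e\ge r-2\delta\quad\Longrightarrow\quad|z-\theta v|\le(1-\eta)(1+\theta). \tag{9}
$$
Take $L$ and $\varepsilon_1$ from Lemma 2. Since $|z|^2=r^2+2r(z\cdot e-r)+|z-v|^2$, we can fix $\delta\in(0,1/2]$ so small that also
$$
z\cdot e\ge r-2\delta,\quad|z|<r+2\delta\quad\Longrightarrow\quad|z-v|<\varepsilon_1/2. \tag{10}
$$
Fix a power of two $\gamma\le\delta/(8\rho)$. We prove $P(j,r-\delta/2)$. By translation, it suffices to treat the cell $Q_0=([0,T],0)$.

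Call a power of two $\ell$ *rough for $t$* if $|z_t(\tau)-z_t(\ell)|\ge\varepsilon_1/2$ for some $\tau\in[\ell,L\ell]$. By the bound on $\partial_\tau z_t$, roughness implies $|z_t(\kappa\ell)-z_t(\ell)|\ge\varepsilon_1/4$ for one of finitely many fixed ratios $\kappa$. Lemma 1(b) and Markov's inequality give a constant $K$ such that the times with more than $K$ rough lengths have measure at most $\delta T/(8\rho)$.

*Step 2: the plan.* Let $M$ be a large constant. In a $\gamma$-cell of length $\ell$ and center $y$, the *finishing plan* $\Pi_0$ chooses uniformly a $\gamma$-cell with a contained interval, length at least $\ell/M$, and center within $(\rho+2)\ell$ of $y$. It then chooses uniformly among these scouts for that cell:

- the scout given by $P(j,r+\delta)$;
- the resting scout;
- if $j\ge1$, the scout given by $P(j-1,R)$.

It waits at the chosen scout's starting point and then copies it.

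Our scout for $Q_0$ makes three independent choices:

- It picks $e$ uniformly from a finite set of unit vectors. The set is such that every $|z|\le\rho$ has $z\cdot e\ge|z|-\delta/2$ for some member $e$.
- It picks $m$ uniformly from $\{0,\dots,K+1\}$.
- With probability $1/2$, it sets $\lambda=\lambda_0$, the least power of two that is at least $2L$. Otherwise it picks $\lambda$ uniformly among the powers of two in $[\lambda_0,4L(1+T)]$.

It then executes the iterated plan $\mathcal R_\lambda^m\Pi_0$ with $v=re$.

*Step 3: a chain of cells.* Suppose $Q_0$ fits $X$ and the chord speed on $[0,T]$ is at least $r-\delta/2$. Fix an available $e$ to which Lemma 1(a) applies. Call $t\in[\gamma T,T]$ *good* if it satisfies (1) and has at most $K$ rough lengths. Good times have measure at least $\delta T/(4\rho)$.

Fix a good $t$, and put
$$
\tau_0=\sup\bigl(\{1\}\cup\{\tau\in(0,t]:|z_t(\tau)|\ge R'\}\bigr).
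$$
Let $\lambda$ be the least power of two that is at least $2L\tau_0$. By (1) and (9), condition (2) holds for $\lambda/\theta\le\tau\le t$.

Starting from $Q_0$, construct cells $Q_i$ of lengths $\ell_i$. Stop if $\ell_i<4\lambda/\gamma$, or if the chord speed on the interval of $Q_i$ is at least $r+\delta$. Otherwise Lemma 2 supplies $Q_{i+1}=Q(t,\ell_{i+1})$. The condition on the position of $t$ persists, since for $i\ge1$ it lies at least $(1-\gamma)\ell_i$ from the left endpoint.

Suppose $i\ge1$ and we do not stop at $Q_i$. The chord velocity of its interval is within $2\rho\gamma\le\delta$ of $z_t(\ell_i)$. By (10), $|z_t(\ell_i)-v|<\varepsilon_1/2$. Since $\ell_i>\lambda$, Lemma 2(ii) shows that $\ell_i$ is rough. The lengths are distinct, so the chain stops at some $Q_m$ with $m\le K+1$. Iterating (3) gives
$$
\mu_X(\mathcal R_\lambda^m\Pi_0,Q_0)\ge c\,\frac{\ell_m}{T}\,\mu_X(\Pi_0,Q_m). \tag{11}
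$$

*Step 4: the last cell.* There are three cases.

1. *$\ell_m\ge4\lambda/\gamma$.* The chord speed on $Q_m$ is then at least $r+\delta$. All lengths in the chain exceed $\lambda$, so by Lemma 2(i), inequality (11) also holds with $\lambda_0$ in place of $\lambda$. With probability bounded below, $\Pi_0$ selects $Q_m$ itself and the scout from $P(j,r+\delta)$.

2. *$\ell_m<4\lambda/\gamma$ and $\tau_0=1$.* Here $\lambda=\lambda_0$, and $\ell_m$ is bounded. For large $M$, with probability bounded below, $\Pi_0$ selects a fitting cell of length at most $1/(\rho+1)$ and the resting scout.

3. *$\ell_m<4\lambda/\gamma$ and $\tau_0>1$.* Now $\rho\ge|z_t(\tau_0)|\ge R'>R$, which forces $j\ge1$. Our $\lambda$ is chosen with probability at least $c/\log(2+T)$. The interval of $Q_m$ contains $[t-\tau_0,t]$. This is clear for $m=0$, and otherwise follows from $\ell_m\ge\lambda/L\ge2\tau_0$. Also $\ell_m\le16L\tau_0/\gamma$.

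   Let $\ell'$ be the largest power of two not exceeding $(R'-R)\tau_0/(4\rho)$. Dyadic intervals of length $\ell'$ fill $[t-\tau_0,t]$ up to a remainder of length at most $2\ell'$. One of them has chord speed at least $R$, because $R\tau_0+2\rho\ell'<R'\tau_0$. For large $M$, with probability bounded below, $\Pi_0$ selects a fitting cell on this interval and the scout from $P(j-1,R)$.

In each case, $t$ lies in an interval $I_t$, namely that of $Q_m$, which contains a set $G_t$ with $|G_t|\ge c|I_t|$. On $G_t$, the success measure of our scout is at least $c/(T\log^j(2+T))$ times Lebesgue measure.

The intervals $I_t$ belong to a finite family and cover all good times. By Vitali's covering lemma, a disjoint subfamily has total length at least $\delta T/(12\rho)$. The union of the corresponding sets $G_t$ is the required set $G$. ∎

### 4.5. From omnidirectional motions to DDRs

Fix $\rho'>\rho$. In the *sampled game*, the evader produces points $x_0=0,x_1,\dots$ of a fixed square lattice, with steps of length at most $\rho'$. An *agent* has a fixed starting point $y_0$. It chooses $y_{i+1}$ from the knowledge of $x_0,\dots,x_i$, subject to $|y_{i+1}-y_i|\le1$.

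**Lemma 4.** *There are a sampling period $\Delta$ and a lattice such that every OA path induces a play of the sampled game. For every $B>0$, any agent can be replaced by a bounded number of DDRs that detect the OA throughout $[i\Delta,(i+1)\Delta]$ whenever $|y_i-x_i|\le B$.*

*Proof.* Choose $\Delta>\pi b$ with $\rho\Delta/(\Delta-\pi b)<\rho'$, and use $\Delta-\pi b$ as the unit of length. Round $X(i\Delta)$ to a lattice fine enough that the steps remain at most $\rho'$.

A DDR reaches any heading by rotating in place for time at most $\pi b$. It can therefore perform any step of the agent in one period. If $|y_i-x_i|\le B$, its distance to the OA is bounded throughout period $i$. A bounded number of translated copies, all using the same controls, cover the corresponding disc with their detection regions. ∎

### 4.6. A single zigzag

We turn to the OA. A *sign process of order $n$*, with parameter $A>0$, consists of consecutive independent *legs*. A leg has type $i\in\{1,\dots,n\}$ with probability
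$$
\pi_i=i^A2^{-i}/Z,
$$
where $Z$ is the normalizing factor. Given its type, its duration is exponential with mean $2^i$. Each leg also has an independent fair sign, and $\sigma(t)$ denotes the sign of the current leg.

**Lemma 5.** *Let $r>1$ and $h>2r/\sqrt{r^2-1}$. There are $A$ and $C$ such that the following holds for every $n$. Let*
$$
W(t)=\Bigl(rt,\ h\int_0^t\sigma\Bigr),
$$
*and let $Y$ be a 1-Lipschitz motion that depends nonanticipatively on $W$, with $|Y(0)|\ge2^n$. Then the probability of contact, meaning $|Y(t)-W(t)|\le1$ for some $t$, is at most $C/n$.*

*Proof.* Let $p=Y-W$ and $\alpha=\arcsin(1/r)$. The hypothesis says that $h\cos\alpha-r\sin\alpha>1$. Choose $\alpha<\alpha_1<\alpha_2<\pi/2$ with $h\cos\alpha_2-r\sin\alpha_2\ge1$. Let $\Gamma$ be the closed cone of half-angle $\alpha_1$ about the positive horizontal axis.

There is $\kappa\in(0,1)$, depending only on these angles, for which the following hold whenever a leg starts with $|p|=d>1$.

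- **(G1)** If $p\in\Gamma$, then $|p|\ge\kappa d$ throughout that leg.
- **(G2)** If $p\notin\Gamma$, then at all later times $|p|\ge\kappa d-h|\int\sigma|$, with the integral taken from the start of that leg.
- **(G3)** There is no contact after a further time $U=2d/(r-1)$.

For (G1), assume by symmetry that the sign is positive. The quantity $(-\sin\alpha_2,\cos\alpha_2)\cdot p$ starts at most $-\kappa d$ and does not increase. For (G2), assume $p$ starts in the upper half-plane. Then $(-\sin\alpha,\cos\alpha)\cdot p$ starts at least $\kappa d$ and has derivative at least $-h\sigma\cos\alpha$. For (G3), the first coordinate of $p$ decreases at rate at least $r-1$.

*Step 1: outside the cone.* We claim that if a leg starts with $p\notin\Gamma$ and $d\ge2$, then the conditional probability of a later contact is at most
$$
C/\min(n,\log d), \tag{12}
$$
where $C$ may depend on $A$. We may assume $d\ge2/\kappa$.

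Put $i=\min(n,\lceil\log d\rceil)$. For a leg duration $L$, put $\hat L=\min(L,U)$. Then
$$
\mathbb E\hat L\ge c\sum_{l\le i}\pi_l2^l\ge\frac{c\,i^{A+1}}Z,\qquad
\mathbb E\hat L^2\le2\sum_{l\le i}\pi_l4^l+U^2\sum_{l>i}\pi_l\le\frac{C\,i^Ad}Z.
$$
Let $\nu$ count the legs that start during the next $U$ time units. Their truncated durations sum to at most $2U$, so Wald's identity gives $\mathbb E\nu\le2U/\mathbb E\hat L$.

By (G2) and (G3), contact requires a signed partial sum of these truncated durations to have absolute value at least $\kappa d/(2h)$. The partial sums form a martingale. By the maximal inequality, the probability is at most $C\,\mathbb E\nu\,\mathbb E\hat L^2/d^2\le C/i$. This proves (12).

*Step 2: inside the cone.* Let $p_m$ be the relative position at the start of leg $m\ge0$, and $d_m=|p_m|$. Let $D_0\ge4/\kappa^2$ be a constant chosen below. We may assume that $n$ is large.

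Let $M$ be the first $m$ with $p_m\notin\Gamma$ or $d_m\le D_0$. It is finite almost surely. By (G1), there is no contact before leg $M$, and $d_M\ge2$.

Call leg $m$ *long* if its duration exceeds $2d_m/(r-1)$. A long leg before $M$ excludes contact forever, by (G1) and (G3). Define
$$
\Phi_m=\frac{\mathbf 1\{\text{no leg before }m\text{ is long}\}}{\log d_m}.
$$
For large $C$, the bound (12) is trivial when $d\le D_0$, even inside $\Gamma$. Hence
$$
\Pr(\text{contact})\le C\,(1/n+\mathbb E\Phi_M). \tag{13}
$$

Let $M_0$ be the smaller of $M$ and the first $m$ with $d_m\le2^n\cos\alpha_1$. By (G1), $\Phi_{M_0}\le C/n$. Since the first coordinate of $p$ decreases, $d_m\le2^n$ for $M_0\le m<M$. We show that $\Phi$ is a supermartingale over these steps.

Write $d=d_m$ and $i=\lceil\log d\rceil\le n$, and let $L$ be the duration of leg $m$. We have $d_{m+1}\ge\max(\kappa d,\ d-(1+r+h)L)$. Therefore
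$$
\log(d/d_{m+1})\le C_1\min(L/d,1),
$$
with $C_1$ independent of $A$. Also $\log d_{m+1}\ge\frac12\log d$. It follows that
$$
\mathbb E[\Phi_{m+1}\mid\text{past}]\le\Phi_m\Bigl(1-\Pr(\text{long})+\frac{2C_1\,\mathbb E\min(L/d,1)}{\log d}\Bigr).
$$

Type $i$ alone gives $\Pr(\text{long})\ge\pi_ie^{-2/(r-1)}$. If $D_0$ is so large that $(1+1/i)^A\le3/2$, then
$$
\mathbb E\min(L/d,1)\le\frac1{Zd}\sum_{l\le i}l^A+\sum_{l>i}\pi_l\le\pi_i\Bigl(5+\frac{2i}{A+1}\Bigr).
$$
Choose $A$ with $8C_1/(A+1)<e^{-2/(r-1)}$, and then choose $D_0$ large. Since $\log d\ge i-1$, the factor multiplying $\Phi_m$ is at most one. Optional stopping gives $\mathbb E\Phi_M\le C/n$, and (13) completes the proof. ∎

### 4.7. Nested zigzags

Let $k\ge1$ and $\rho>\rho_k$. By continuity of $F$, there are speeds $\sqrt3=r_0<r_1<\dots<r_k\le\rho$ with $r_j>F(r_{j-1})$. Put $h_j=(r_j^2-r_{j-1}^2)^{1/2}$, so that Lemma 5 applies to each pair $(r_{j-1},h_j)$. Set
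$$
\Lambda_1=\sqrt N,\qquad\Lambda_{j+1}=\Lambda_j^{1/10},\qquad n_j=\lfloor(\log\Lambda_j)/10\rfloor.
$$

For $1\le j\le k$, let $\sigma_j$ be the sign process of order $n_j$ given by Lemma 5, with time dilated by $\Lambda_j^{4/5}$. We call it *level $j$*, and take the levels independent. The mean duration of each type at level $j$ lies between $\Lambda_j^{4/5}$ and $\Lambda_j^{9/10}$. Identifying the plane with $\mathbb C$, define
$$
v_0=r_0,\qquad v_j(t)=v_{j-1}(t)\Bigl(1+\mathrm i\,\frac{h_j}{r_{j-1}}\,\sigma_j(t)\Bigr),\qquad X(t)=\int_0^tv_k. \tag{14}
$$
Then $|v_j|=r_j$, so $X$ is a legal path.

Stopping times below refer to the filtration that reveals the past legs and the current type and sign of each level. Since durations are exponential given the type, the strong Markov property holds.

**Lemma 6.** *Let $\zeta$ be a stopping time and $N$ large. On $\{\zeta<\infty\}$, with conditional probability at least $1-N^{-c}$, the following hold:*

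*(a) for every $j$, no leg of level $j$ ends in $(\zeta,\zeta+\Lambda_j^{1/2}]$;*

*(b) for every $j$ and $u\ge0$, the vector $Z_j(u)=\int_\zeta^{\zeta+u}(v_j-v_{j-1})$ satisfies $|Z_j(u)|\le16\rho\,\Lambda_j^{1/4}u^{3/4}$;*

*(c) a robot within distance $d$ of the OA at time $\zeta$ is farther than $d$ from it at all times after $\zeta+4d$.*

*Proof.* Statement (a) fails at level $j$ with probability at most $\Lambda_j^{-3/10}$.

For (b), write $\Lambda=\Lambda_j$ and condition also on the other levels. For $t,t'\ge\zeta$, the expectation of $\sigma_j(t)\sigma_j(t')$ is the probability that both times lie in one leg. This is at most $\exp(-|t-t'|/\Lambda^{9/10})$, so
$$
\mathbb E|Z_j(u)|^2\le2\rho^2\Lambda^{9/10}u.
$$
By Chebyshev's inequality, $|Z_j(\Lambda l^4)|\le\Lambda l^3$ for all integers $l\ge1$, except with probability at most $2\rho^2\Lambda^{-1/10}\sum_ll^{-2}$. Since $Z_j$ is $\rho$-Lipschitz and $(l+1)^4-l^4\le15l^3$, this gives (b).

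Assume (a) and (b). We show that $|X(\zeta+u)-X(\zeta)|\ge3u/2$ for all $u>0$, which implies (c). Let $j\le k$ be the least index with $u>\Lambda_j^{1/2}$. If there is none, the OA moves straight at speed $r_k$. Otherwise $v_{j-1}$ is constant on $[\zeta,\zeta+u]$, and $Z_j(u)$ is perpendicular to it. By (b), the finer levels contribute $O(\Lambda_j^{-1/10}u)$. The displacement is thus at least $(\sqrt3-o(1))u$. ∎

**Lemma 7.** *Against the motion (14), a robot that starts at distance at least $\Lambda_1$ from the OA ever detects it with probability at most $C/(\log N)^k$.*

*Proof.* Let $\zeta_j$ be the first time the robot's distance to the OA equals $\Lambda_j$. Since $\Lambda_{k+1}\ge r_d$ for large $N$, it suffices to show that
$$
\Pr(\zeta_{j+1}<\infty\mid\text{past at }\zeta_j)\le C/\log N\qquad(1\le j\le k) \tag{15}
$$
on $\{\zeta_j<\infty\}$. Consider the auxiliary path
$$
\tilde X(t)=X(\zeta_j)+v_{j-1}(\zeta_j)\int_{\zeta_j}^t\Bigl(1+\mathrm i\,\frac{h_j}{r_{j-1}}\,\sigma_j\Bigr).
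$$

On the event of Lemma 6 for $\zeta_j$, a finite $\zeta_{j+1}$ is at most $\zeta_j+4\Lambda_j$. During this time the coarser levels do not switch, and the finer levels contribute a displacement $O(\Lambda_j^{31/40})$. So on this event, $\zeta_{j+1}<\infty$ forces the robot to come within $\Lambda_j^{4/5}$ of $\tilde X$.

Except with probability $O(\Lambda_j^{-1/10})$, the current leg of level $j$ ends within time $\Lambda_j/(2\rho+2)$. Up to that moment, the robot's distance to $\tilde X$ is at least $\Lambda_j/2\ge2^{n_j}\Lambda_j^{4/5}$.

Condition on the legs of level $j$ completed by that moment, and on the entire trajectories of the other levels. From then on, $\tilde X$ is a translated and rotated copy of the walk in Lemma 5, with space and time dilated by $\Lambda_j^{4/5}$. The robot's motion is a nonanticipative function of it. Lemma 5 bounds the remaining probability by $C/n_j$, which proves (15). ∎

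## 5. Characterization of the solution based on $\rho$

### 5.1. The team's guarantee

*Proof of Theorem 1(a).* We first show that $\rho<\rho_{k+1}$ implies $P(k,0)$. Suppose $P(k,0)$ fails. Then
$$
R_j=\inf\{r:P(j,r)\text{ holds}\}
$$
lies in $[0,\rho]$ for $0\le j\le k$, and $R_{-1}=\rho$. If $R_{j-1}<F(R_j)$, Lemma 3 contradicts the definition of $R_j$. Hence $R_{j-1}\ge F(R_j)$ for $0\le j\le k$. This gives $R_{k-1}\ge3=\rho_1$. Since $F$ increases on $[3,\infty)$, iteration yields $\rho=R_{-1}\ge\rho_{k+1}$, a contradiction.

Now choose $\rho'\in(\rho,\rho_{k+1})$, and use $P(k,0)$ for speed ratio $\rho'$. Let $c_1$ be its constant, and let $T$ be a large power of two.

In the sampled game, run the scout for $([0,T],0)$ against the piecewise linear path with $\hat X(0)=0$ and $\hat X(i+1)=x_i$. For each seed, $y_i=Y(i)$ is a legal agent. Say that it *serves* period $i$ if its mark is successful and lies in $[i,i+1)$. In that case $|y_i-x_i|\le2+\rho'$.

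For each play $(x_i)$, at least $c_1T/2$ periods meet the set $G$ in measure at least $c_1/2$. Each of these periods is served with probability at least $c_1^2/(2T\log^k(2+T))$. These events are disjoint, because a scout marks only one time. Thus $n$ independent scouts all miss a given set of at least $c_1T/4$ such periods with probability at most
$$
\exp\Bigl(-\frac{c_1^3\,n}{8\log^k(2+T)}\Bigr).
$$

There are at most $e^{CT}$ plays and $2^T$ sets of periods. By the union bound, some fixed choice of $n=O(T(\log T)^k)$ seeds serves at least $c_1T/4$ periods in every play. Lemma 4 turns these agents into $O(T(\log T)^k)$ deterministic DDRs. Taking $T$ of order $N/(\log N)^k$ completes the proof. ∎

### 5.2. The evader's guarantee

*Proof of Theorem 1(b).* For $k=0$, a straight run limits each robot to detection time $2r_d/(\rho-1)$.

Let $k\ge1$, fix any team strategy, and let the OA use (14). Suppose a robot detects the OA at a stopping time $\zeta$. By Lemma 6(c), with conditional probability at least $1/2$ it never does so after $\zeta+4r_d$. Repeat this argument at its first detection from time $\zeta+5r_d$ onwards. Its expected detection time after $\zeta$ is therefore at most $10r_d$.

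A robot initially at distance at least $\Lambda_1$ thus contributes at most $C/(\log N)^k$ in expectation, by Lemma 7. Any other robot detects the OA after time $5\Lambda_1$ with probability at most $N^{-c}$, by Lemma 6(c) at time zero. Consequently,
$$
\mathbb E\mathcal J\le5\sqrt N+CN^{1-c}+\frac{CN}{(\log N)^k}.
$$
Some path has payoff no larger than this expectation. ∎

This proof uses only the robots' speed bound, and an omnidirectional robot can imitate a DDR. Theorem 1 therefore holds, with the same critical ratios, for omnidirectional pursuers.

### 5.3. Covering a prescribed fraction of the mission

*Proof of Theorem 2.* The lower bound follows from Theorem 1(b). For the upper bound, use the sampled game with $\rho'=2\rho$ and $T$ periods, and put $x_i=0$ for $i<0$.

For a target $t\in\{1,\dots,T\}$ and $j\ge1$, define the forecast
$$
f_j=2x_{t-2^j}-x_{t-2^{j+1}}=x_t+2^{j+1}\bigl(z_t(2^{j+1})-z_t(2^j)\bigr).
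$$
It is known at time $t-2^j$, and it vanishes when $2^j\ge t$. Let $g_j$ be a nearest point of $2^{j-2}\mathbb Z^2$ to $f_j-f_{j+1}$. There are $O(\rho^2)$ possible values of each $g_j$, and $g_j\ne0$ implies $|f_j-f_{j+1}|\ge2^{j-3}$.

By the discrete part of Lemma 1(b), the number of pairs $(t,j)$ with $g_j\neq0$ is $O(\rho^2T)$, with an absolute constant. So all but $(1-q)T/2$ targets have at most $K=C_0\rho^2/(1-q)$ nonzero entries $g_j$. There are $O((\log T)^K)$ possible lists with this property.

Deploy one agent for each target and each such list. It starts at $\sum_jg_j$. For each $j\ge1$ with $2^j<t$, it moves by $f_j-f_{j+1}-g_j$ during $[t-2^j,t-2^{j-1}]$ if its speed permits, and rests otherwise.

For the correct list, these displacements have length at most $2^{j-2}$, so they are feasible. The sum telescopes, and the agent is at $f_1$ at time $t-1$. This point is within $3\rho'$ of $x_{t-1}$. Lemma 4 now gives $O(T(\log T)^K)$ DDRs that cover at least $(1+q)T/2$ full periods. Returning to physical time proves the claim. ∎

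## 6. Conclusions and future work

We determined the order of the total surveillance time that $N$ DDRs can guarantee against a faster OA, for every noncritical speed ratio, assuming full information, free initial deployment and no collisions. The order is $N/(\log N)^k$, where $k$ counts how many of the critical ratios $\rho_1,\rho_2,\dots$ lie below $\rho$. The distance between the wheels and the detection radius affect only the constants.

Three questions remain open here. The first is the value at a critical ratio, where our bounds differ by one logarithm. The second is the exact exponent in Theorem 2, which for fixed $q$ and large $\rho$ we determine only up to a constant factor, as order $\rho^2$. The third is what the team loses if it learns the OA's position only while some robot detects it.
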